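# Look-Ahead and Randomness in $M_k$-Matroids

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The $M_k$-matroids are the independence systems on which Frieze's $k$-greedy algorithm is always optimal. That algorithm looks $k$ elements ahead. We ask whether this work is necessary when an $M_k$-matroid with $n$ elements and rank $r\ge k$ is given by an independence oracle.

For deterministic algorithms it is. Finding a largest independent set takes $\binom{n-r+k}{k}$ queries, to within an additive $n$.

For randomised algorithms it is not. We find the exact worst-case probability that the ordinary greedy algorithm succeeds in a random order. It is bounded away from zero when $k$ is fixed and $r/n$ is bounded away from zero.

For fixed $k\ge2$ and $k\le r\le n/2$ we show that, up to logarithmic factors, the randomised complexity is $n+(n/r)^k$ for a largest independent set and $n^k/r$ for a heaviest one.

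**Key-words:** Matroids, Independence Systems, Greedy Algorithms, Oracle Complexity, Randomised Algorithms.

## §1. Introduction

Let $(E,F)$ be an independence system with $|E|=n$. Thus $F$, the family of independent sets, is non-empty and closed under taking subsets. For $S\subseteq E$ let $ur(S)$ be the largest size of an independent subset of $S$, and call $r=ur(E)$ the rank. Following Frieze [3], the system is an *$M_k$-matroid* if

(1.1) whenever $I,J\in F$ and $|J|=|I|+k$, there is $Z\subseteq J-I$ with $|Z|=k$ and $I\cup Z\in F$.

We consider two problems:

(1.2) Find an independent set of size $r$.

(1.3) Given $w:E\to\mathbb R$, find $A\in F$ maximising $w(A)=\sum_{e\in A}w(e)$.

The *greedy algorithm* scans the elements in some order and accepts each one that keeps the accepted set independent. The following facts are known.

(K1) The $M_1$-matroids are the matroids. On them the greedy algorithm solves (1.2) in any order, and solves (1.3) by scanning the positive elements, heaviest first. See Edmonds [2].

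(K2) The $k$-greedy algorithm builds a set of size $t$ by trying every way of adding $k$ elements to its set of size $t-k$. It solves (1.3) for all $w$ precisely on the $M_k$-matroids [3, Theorems 2.1 and 2.2], using $O(rn^k)$ independence tests.

Statement (K2) tells us where looking $k$ elements ahead is sufficient. Our question is whether, on these systems, it is necessary.

An algorithm is given $E,r,k$ and $w$, where $1\le k\le r<n$, and may ask whether any set is independent. It must work on every $M_k$-matroid of rank $r$ on $E$, and we count its queries in the worst case. A randomised algorithm must be correct with probability at least $2/3$ on each input. For fixed $k\ge2$ and $k\le r\le n/2$ the answer is as follows, with constants depending only on $k$.

| Problem | Deterministic | Randomised, lower bound | Randomised, upper bound |
|---|---|---|---|
| (1.2) | $\Theta(n^k)$ | $\Omega(n+(n/r)^k)$ | $O(n\log r+(n/r)^k)$ |
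| (1.3) | $\Theta(n^k)$ | $\Omega(n^k/r)$ | $O((n^k/r)\log^2n)$ |

In §2 we collect some consequences of (1.1). In §3 we treat deterministic algorithms, using $M_k$-matroids built from symmetric polynomials.

In §4 we analyse the greedy algorithm in random order. For $r=n/2$ and $k=\lfloor\log_2n\rfloor$, repeating it solves (1.2) with $O(n^2)$ queries, while deterministic algorithms need $n^{(1-o(1))\log_2n}$.

In §5 and §6 we prove the randomised bounds in the table.

We know of no earlier lower bounds for $M_k$-matroids, and no algorithm for them faster than (K2). Related algorithms are analysed as heuristics by Hausmann, Jenkyns and Korte [4]. Mestre's $k$-extendible systems [8] are a different generalisation of matroids, aimed at approximation. Arbitrary independence systems need exponentially many queries [5], and our randomised lower bounds use the familiar device of a hidden set, as in [1,5]. The argument of §3 is a form of the linear algebra method for weak saturation [6,9]. The induction of §4 is in the spirit of the analysis of random contraction [7].

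## §2. Some Properties of $M_k$-Matroids

**Notation**

We write $S+x$ and $S-x$ for adding and removing an element. A $t$-set is a set of size $t$. An element $x\in S$ is *essential in $S$* if $ur(S-x)<ur(S)$. Except in constructions, $(E,F)$ is an $M_k$-matroid of rank $r$.

**Lemma 2.1**

(a) If $I,J\in F$ and $|J|\ge|I|+k$, then $I$ lies in an independent $|J|$-subset of $I\cup J$.

(b) The independent sets of size at most $r-k$ form a matroid.

(c) Suppose that $I\in F$, $|I|\le t-k$, and $I+e$ is a dependent subset of $S$. If $ur(S)\ge t$ then $ur(S-e)\ge t$.

**Proof**

(a) While $|J|>|I|+k$, apply (1.1) to $I$ and an $(|I|+k)$-subset of $J$, and add just one of the resulting elements to $I$. When $|J|=|I|+k$, apply (1.1) once more.

(b) Let $I,J\in F$ with $|I|+1=|J|\le r-k$. By (a), $J$ lies in an independent $r$-set, and hence in an independent set $J'$ of size $|I|+k$. The $k$-set $Z\subseteq J'-I$ supplied by (1.1) meets $J$, because $|J'-J|=k-1$. So $I$ can be augmented from $J$.

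(c) By (a), $I$ lies in an independent $t$-subset of $S$. This subset cannot contain $e$. ∎

**Lemma 2.2**

Let $U\subseteq E$ and $X=\{x\in U:U-x\in F\}$. If $X\ne\emptyset$ and $|U-X|>k$, then $X$ is dependent.

**Proof**

Take $e\in X$. Then $U-e$ is independent and has at least $|X|+k$ elements. If $X$ were independent, Lemma 2.1(a) would give an independent set $U-x$ containing $X$. But then $x\in X$ by definition, a contradiction. ∎

**Lemma 2.3**

If more than $k$ elements are essential in $S$, then every maximal independent subset of $S$ has size $ur(S)$.

**Proof**

Suppose that $I$ is maximal in $S$ and $|I|<ur(S)$. Choose an independent $J\subseteq S$ of size $ur(S)$ with $|I\cap J|$ as large as possible. By maximality of $I$ there is $e\in I-J$. Define $X$ as in Lemma 2.2 for $U=J+e$, so that $e\in X$.

Every essential element lies in $J$ and none lies in $X$. Hence $X$ is dependent, and there is $x\in X-I$. The independent set $J+e-x$ contradicts the choice of $J$. ∎

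The next lemma supplies our examples. For a non-empty family $\mathcal B$ of $r$-sets, let $F(\mathcal B)$ consist of $\mathcal B$ and all sets of size less than $r$.

**Lemma 2.4**

Suppose that every $(r+1)$-set containing a member of $\mathcal B$ has at most $k$ $r$-subsets outside $\mathcal B$. Then $F(\mathcal B)$ is an $M_k$-matroid of rank $r$.

**Proof**

Only the case $J\in\mathcal B$, $|I|=r-k$ of (1.1) needs checking. Choose $J'\in\mathcal B$ inside $I\cup J$ with $|I\cap J'|$ as large as possible. If there is $e\in I-J'$, then $|J'-I|\ge k+1$. So $J'+e-x\in\mathcal B$ for some $x\in J'-I$, contrary to the choice of $J'$. Thus $I\subseteq J'$, and we take $Z=J'-I$. ∎

In particular the lemma applies when each member of $\mathcal B$ contains a $k$-set all of whose $r$-supersets are in $\mathcal B$. For a $k$-set $T$, we write $F_T$ for the system obtained when $\mathcal B$ consists of the $r$-sets containing $T$.

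## §3. Deterministic Algorithms

We first observe that look-ahead is needed only in the last $k$ levels. Run the greedy algorithm on all of $E$, heaviest element first, and let $H_j$ consist of the first $j$ elements accepted.

**Lemma 3.1**

For $0\le j\le r-k$, the set $H_j$ exists and is a heaviest independent $j$-set. For $k\le t\le r$, some heaviest independent $t$-set contains $H_{t-k}$.

**Proof**

The first statement follows from Lemma 2.1(b) and the greedy theorem for matroids [2]. For the second we use the argument of [3, Theorem 2.1]. Let $J$ be a heaviest independent $t$-set, and take $Z$ from (1.1) with $I=H_{t-k}$. Then $w(H_{t-k})\ge w(J-Z)$, so $w(H_{t-k}\cup Z)\ge w(J)$. ∎

**Notation**

Identify $E$ with $\{1,\dots,n\}$ and put $c=n-r$. Let $V$ be the space of real symmetric polynomials in $c$ variables having degree at most $k$ in each variable. Its monomial basis is indexed by the multisets of size $c$ from $\{0,\dots,k\}$, so its dimension is
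$$d=\binom{n-r+k}{k}.$$
A polynomial $f\in V$ can be evaluated at a $c$-subset of $E$. Put
$$\mathcal B_f=\{B\subseteq E:\ |B|=r,\ f(E-B)\ne0\}.$$

**Lemma 3.2**

If $f\in V$ is non-zero, then $F(\mathcal B_f)$ is an $M_k$-matroid of rank $r$.

**Proof**

Substitute distinct elements of $E$ for the variables, one at a time, keeping the polynomial non-zero. At each step at most $k$ values would make it vanish identically, and at most $c-1$ values have been used. Since $n\ge c+k$, a value is always available. Hence $\mathcal B_f\ne\emptyset$.

Now let $|U|=r+1$. The value of $f$ at the complement of $U-x$ is $f((E-U)+x)$, a polynomial in $x$ of degree at most $k$. If $U$ contains a member of $\mathcal B_f$, this polynomial is non-zero and has at most $k$ roots. Lemma 2.4 applies. ∎

**Theorem 3.1**

Let $1\le k\le r<n$. Every deterministic algorithm for (1.2) or (1.3) makes at least $d-1$ queries on some input. Problem (1.2) can be solved deterministically with at most $d+n$ queries, and (1.3) with at most $kn^k+n$.

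**Proof**

For (1.2), find an independent $(r-k)$-set greedily and test its $d$ supersets of size $r$. One of them is independent by (1.1).

For (1.3), Lemma 3.1 gives a heaviest independent $t$-set for every $t\le r-k$ after $n$ queries. For each of the remaining $k$ values of $t$, test the $t$-supersets of $H_{t-k}$, or all $t$-sets if $t<k$. Output the best set found over all sizes.

It suffices to prove the lower bound for (1.2), which is (1.3) with $w=1$. Suppose that an algorithm never makes more than $d-2$ queries. Answer "independent" exactly when the queried set has fewer than $r$ elements.

Given any $d-1$ or fewer $r$-sets, some non-zero $f\in V$ vanishes at all their complements. By Lemma 3.2 our answers to the first $d-1$ queries would therefore be consistent with an admissible input. So the algorithm stops within $d-2$ queries and outputs an $r$-set $B$.

Choose a non-zero $f$ vanishing at the complements of $B$ and of all queried $r$-sets. On $F(\mathcal B_f)$ the algorithm receives the same answers, and outputs a dependent set. ∎

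The number $d$ is also the weak saturation number of the $r$-uniform hypergraph with $r+1$ vertices and $k+2$ edges; see Pikhurko [9,10]. The lower bound could be derived from that result and Lemma 2.4. The polynomials give a direct proof and an explicit class of $M_k$-matroids.

## §4. The Greedy Algorithm in Random Order

**Notation**

Order $s$ objects uniformly at random. For $s\ge r$, let $p(s)$ be the probability that at least $k-1$ of $k$ marked objects lie in the first $r-1$ places. For $s\ge r-1$, let $q(s)$ be the probability that all of $k-1$ marked objects do so. Then $p(r)=q(r-1)=1$, and $p(s)\ge q(s)$ for $s\ge r$. Conditioning on the last object gives

(4.1) $\quad q(s)=\left(1-\frac{k-1}{s}\right)q(s-1)\quad$ for $s\ge r$,

(4.2) $\quad p(s)=\left(1-\frac ks\right)p(s-1)+\frac ks\,q(s-1)\quad$ for $s>r$.

**Theorem 4.1**

On an $M_k$-matroid with $n$ elements and rank $r\ge k$, the greedy algorithm in uniformly random order finds an independent $r$-set with probability at least
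$$p(n)=\frac{k\binom{n-k}{r-k}+\binom{n-k}{r-k-1}}{\binom n{r-1}}.$$
Equality holds for $F_T$.

**Proof**

Let $G(S)$ be the output of the greedy algorithm on a random ordering of $S$. We prove two statements, each by induction on $s=|S|$.

(a) If $ur(S)=r-1$ and $ur(S+a)=r$, then $G(S)+a$ is an independent $r$-set with probability at least $q(s)$.

This is clear for $s=r-1$, so let $s\ge r$. Suppose first that more than $k$ elements are essential in $S+a$. By Lemma 2.3, $G(S)$ is not maximal in $S+a$. Since it is maximal in $S$, the set $G(S)+a$ is independent and maximal in $S+a$. Its size is therefore $r$, whatever the order.

Otherwise, as $a$ itself is essential in $S+a$, at most $k-1$ elements of $S$ are. With probability at least $1-(k-1)/s$, the last element $x$ of the ordering is not one of them. In that case $ur(S-x+a)=r$ and $ur(S-x)=r-1$, so the inductive hypothesis applies to $S-x$. If $G(S-x)$ has $r-1$ elements, then $x$ is rejected. Now (4.1) gives (a).

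(b) If $ur(S)=r$, then $|G(S)|=r$ with probability at least $p(s)$.

This is clear for $s=r$, so let $s>r$. By Lemma 2.3 we may assume that the number $\kappa$ of essential elements is at most $k$. If the last element $x$ is inessential, use induction on $S-x$. If it is essential, apply (a) to $S-x$ with $a=x$. The probability of success is at least
$$\left(1-\frac\kappa s\right)p(s-1)+\frac\kappa s\,q(s-1).$$
This is at least $p(s)$, by (4.2) and the inequality $p(s-1)\ge q(s-1)$.

Taking $S=E$ proves the bound. On $F_T$ the algorithm accepts the first $r-1$ elements, and it succeeds exactly when at least $k-1$ of them belong to $T$. ∎

For $k=1$ we have $p(n)=1$, as in (K1). If $k$ is fixed and $r/n\to\alpha>0$, then
$$p(n)\to k\alpha^{k-1}-(k-1)\alpha^k>0 .$$
A bounded number of greedy runs, and hence $O(n)$ queries, then solves (1.2).

If $n=2r$ and $k=\lfloor\log_2n\rfloor$, then
$$p(n)\ge q(n)=\prod_{i=0}^{k-2}\frac{r-1-i}{n-i}=(1-o(1))\,2^{1-k},$$
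so $O(n^2)$ queries suffice. Here the deterministic bound is $d-1\ge(r/k)^k-1=n^{(1-o(1))\log_2n}$. This is the separation stated in §1.

## §5. Finding a Largest Independent Set

Each greedy run can cost $n$ queries. To reach the bounds in the table we replace a run by a trial which usually costs two. The next lemma shows that either random $t$-sets are independent reasonably often, or it is easy to find an element that Lemma 2.1(c) allows us to delete.

**Notation**
$$\delta(s,t)=2^{-9}\left(\frac{t-k+1}{16s}\right)^k .$$

**Lemma 5.1**

Let $|S|=s$ and $k\le t\le ur(S)$. If at least half of the $(t-k)$-subsets of $S$ are independent, then at least a fraction $\delta(s,t)$ of its $t$-subsets are independent.

**Proof**

We may assume that $\ell=s-t\ge1$. Give the elements $x\in S$ independent labels $u(x)$, uniform on $(0,1)$. Examine the elements in decreasing order of label, discarding each one whose removal leaves a set of upper rank $ur$ at least $t$. The surviving set $B$ is minimal subject to $ur(B)\ge t$, and so is an independent $t$-set.

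Let $e_1,\dots,e_\ell$ be the discarded elements, in order. Put
$$A_i=S-\{e_1,\dots,e_i\},\qquad \theta_0=1,\qquad\theta_i=u(e_i),\qquad\theta=\theta_\ell .$$
For $y\in B$, let $i(y)$ be the least $i\ge0$ with $ur(A_i-y)<t$. This index depends only on the sequence $e_1,\dots,e_\ell$.

Fix a sequence whose complement $B$ is an independent $t$-set. It is the sequence of discards if and only if

(5.1) $\quad\theta_1>\dots>\theta_\ell\quad$ and $\quad u(y)<\theta_{i(y)}$ for all $y\in B$.

Indeed, $y$ is kept exactly when at least $i(y)$ discards precede its examination, while each $e_i$ can be discarded as long as $B$ is intact.

Let $\mathcal D$ denote the sequence of discards together with their labels. By (5.1), conditional on $\mathcal D$, the labels $u(y)$ for $y\in B$ are independent and uniform on $(0,\theta_{i(y)})$. So, conditional on $\mathcal D$,
$$N=|\{y\in B:u(y)>\theta\}|$$
is a sum of independent indicators with means
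$$\pi_y=1-\theta/\theta_{i(y)}\le1-\theta .$$

If $N=0$, the $t$ elements with smallest labels form $B$. It therefore suffices to show that $\Pr(N=0)\ge\delta(s,t)$.

We first show that

(5.2) $\quad\Pr(N\le k)\ge1/2$.

The set $L=\{x\in S:u(x)\le\theta\}$ has $t+1-N$ elements. Define $X$ as in Lemma 2.2 for $U=A_{\ell-1}=B+e_\ell$, so that $e_\ell\in X$. If $y\in X\cap B$, then $ur(A_{\ell-1}-y)\ge t$. Hence $i(y)=\ell$ and $u(y)<\theta$. Thus $X\subseteq L$.

If $N>k$, then $|U-X|>k$, so $X$ is dependent. As $|L|\le t-k$, the $t-k$ elements with smallest labels then form a dependent set. By hypothesis this has probability at most $1/2$, which proves (5.2).

Next put $\eta=(t-k+1)/(4s)$. If $N\le k$ and $\theta\le\eta$, then at least $t-k+1$ labels are at most $\eta$. By Markov's inequality,

(5.3) $\quad\Pr(N\le k,\ \theta\le\eta)\le1/4$.

Let $\mu=\sum_{y\in B}\pi_y$. If $\mu>(k+3)\ln4$, then

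(5.4) $\quad\Pr(N\le k\mid\mathcal D)\le2^k\,\mathbb E(2^{-N}\mid\mathcal D)\le2^ke^{-\mu/2}\le1/8$.

In the remaining case $\theta>\eta$ and $e^\mu\le4^{k+3}$. Since $\pi_y/(1-\pi_y)\le\pi_y/\theta$, we have

(5.5) $\quad\displaystyle\Pr(N\le k\mid\mathcal D)\le\Pr(N=0\mid\mathcal D)\sum_{j=0}^k\frac{(\mu/\theta)^j}{j!}\le\eta^{-k}4^{k+3}\Pr(N=0\mid\mathcal D)$.

Combining (5.2)–(5.5) gives
$$\tfrac12\le\tfrac14+\tfrac18+\eta^{-k}4^{k+3}\Pr(N=0).$$
Hence $\Pr(N=0)\ge2^{-9}(\eta/4)^k=\delta(s,t)$. ∎

**Procedure TRIAL$(S,t)$**, for $|S|\ge t\ge k$.

(S1) Query a uniformly random $t$-subset of $S$. If it is independent, return it; the trial is *successful*.

(S2) Query a uniformly random $(t-k)$-subset $P$ of $S$. If it is independent, return; the trial is *idle*.

(S3) Order $P$ in any way and find its shortest dependent initial segment by bisection. Delete the last element of this segment from $S$.

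A trial uses at most two queries, and at most $\lceil\log_2t\rceil$ more if it deletes an element. By Lemma 2.1(c), deletions preserve the property $ur(S)\ge t$. By Lemma 5.1,

(5.6) if $ur(S)\ge t$, then either the trial is successful with probability at least $\delta(|S|,t)$, or it is idle with probability less than $1/2$.

For the lower bounds we use a standard argument.

**Lemma 5.2**

Let $F_0$ be a family of sets, and let $(F_\tau)$ be a finite collection of admissible inputs, with a common weight function in the case of (1.3). Call $Q$ a *hit for $\tau$* if it belongs to exactly one of $F_0$ and $F_\tau$. Suppose that every correct output for $F_\tau$ is a hit for $\tau$, and that each set is a hit for at most a fraction $\varepsilon$ of the indices. Then a randomised algorithm needs at least $2/(3\varepsilon)-1$ queries.

**Proof**

Suppose that the algorithm makes at most $h$ queries. Fix its random choices and answer up to $h$ queries according to $F_0$. It can be correct on $F_\tau$ only if one of these queries, or the output of this run, is a hit for $\tau$. Averaging over $\tau$ and the random choices gives $(h+1)\varepsilon\ge2/3$. ∎

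**Theorem 5.1**

Let $1\le k\le r<n$. There is an algorithm which always solves (1.2) and whose expected number of queries is at most
$$n\,(4+\lceil\log_2r\rceil)+2^{10}\left(\frac{16n}{r-k+1}\right)^k .$$
Every randomised algorithm for (1.2) needs at least
$$\tfrac23\max\left\{n-r+1,\ \binom nk\Big/\binom rk\right\}-1$$
queries.

**Proof**

Start with $S=E$ and repeat TRIAL$(S,r)$ until it is successful. There is only one success, so the expected number of trials satisfying the first alternative of (5.6) is at most $1/\delta(n,r)$. At most $n$ trials are not idle, so the expected number satisfying the second is at most $2n$. There are fewer than $n$ deletions. This gives the upper bound.

For the lower bound we apply Lemma 5.2 twice. First let $F_0$ consist of all sets of size less than $r$, and take the systems $F_T$. The hits for $T$ are the $r$-sets containing $T$, so $\varepsilon=\binom rk/\binom nk$.

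Secondly fix an $(r-1)$-set $H$, and let $F_0$ consist of its subsets. For $b\notin H$ let $F_b$ consist of the subsets of $H+b$. The hits for $b$ are the sets $Q$ with $Q-H=\{b\}$, so $\varepsilon=1/(n-r+1)$. ∎

Stopping the algorithm at three times the stated expectation gives a worst-case bound with success probability at least $2/3$. Since $r-k+1\ge r/k$ and $\binom nk/\binom rk\ge(n/r)^k$, we obtain the randomised entries for (1.2) in the table.

## §6. Finding a Heaviest Independent Set

With weights, randomisation saves only a factor of about $r$, even if just two weights occur.

**Theorem 6.1**

Fix $k\ge2$ and let $k\le r\le n/2$.

(a) Every randomised algorithm for (1.3) needs $\Omega(n^k/r)$ queries, even when all weights lie in $\{k,k+1\}$.

(b) There is a randomised algorithm for (1.3) using $O((n^k/r)\log^2n)$ queries.

**Proof**

(a) Fix $A\subseteq E$ with $|A|=\lfloor n/2\rfloor$. Give its elements weight $k$ and all others weight $k+1$. Let $\mathcal B_0$ consist of the $r$-sets with at least $k$ elements in $A$, and put $F_0=F(\mathcal B_0)$.

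For a $(k-1)$-set $Y\subseteq A$ and an element $b\notin A$, form $F_{Y,b}$ by adding to $F_0$ all $r$-sets containing $Y+b$. This is an $M_k$-matroid by the remark after Lemma 2.4.

The hits for $(Y,b)$ are the $r$-sets $Q$ with $Q\cap A=Y$ and $b\in Q$. They exist because $r\le n/2$, and they have weight $(k+1)r-k+1$. Every other independent set has weight at most $(k+1)r-k$. So every optimal set is a hit. Each set is a hit for at most $r$ of the $\binom{|A|}{k-1}(n-|A|)=\Omega(n^k)$ pairs, and Lemma 5.2 applies.

(b) If $r<2k$, use Theorem 3.1. Assume therefore that $r\ge2k$. By Lemma 3.1 it suffices, for each $t$ with $r-k<t\le r$, to find a heaviest independent $t$-set containing $H=H_{t-k}$. Fix such a $t$ and note that $t>r/2\ge k$.

Number the elements of $E-H$ as $1,\dots,m$ in non-increasing order of weight. Call a $k$-set $Z\subseteq E-H$ *feasible* if $H\cup Z\in F$. Among the heaviest feasible sets, let $Z^*$ have the least sum of elements. Put $z=\min Z^*$ and $Y^*=Z^*-z$.

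*The search.* Divide $\{1,\dots,m\}$ into $\lceil m/t\rceil$ intervals of length at most $t$. Halve these repeatedly, as evenly as possible, down to single elements. Call all the intervals so obtained *blocks*. Each element lies in $O(\log r)$ blocks.

For a block $W$ and a $(k-1)$-set $Y\subseteq E-H$, call $(W,Y)$ *positive* if $ur(H\cup W\cup Y)\ge t$. By (1.1), this holds exactly when $W\cup Y$ contains a feasible set.

If $z\in W$, then $(W,Y^*)$ is positive. If $W$ lies entirely to the left of $z$, it is not. For in that case every $k$-subset of $W\cup Y^*$ is at least as heavy as $Z^*$ and has a smaller sum of elements.

For each $(k-1)$-set $Y\subseteq E-H$ we proceed as follows.

(S1) Test $(W,Y)$ for the original intervals $W$, from left to right, until one is declared positive. If none is, go on to the next $Y$.

(S2) While the current block has more than one element, test its left half. Move to that half if it is declared positive, and to the right half otherwise.

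(S3) On reaching a block $\{i\}$ with $i\notin Y$, query $H\cup Y\cup\{i\}$.

We keep the heaviest independent set found in (S3). If all tests involving $Y^*$ are answered correctly, the search for $Y^*$ reaches $z$, and we obtain a heaviest independent $t$-set. Altogether there are $O(n^{k-1}(n/r+\log r))$ tests.

*The tests.* For each block $W$ we store a set $S_W$, initially $H\cup W$, which is shared by all tests involving $W$. We maintain

(6.1) for every $Y\subseteq E$, $\ ur(S_W\cup Y)\ge t$ if and only if $ur(H\cup W\cup Y)\ge t$;

(6.2) $ur(S_W)\ge t-k$.

To test $(W,Y)$, put $S=S_W\cup Y$ and repeat TRIAL$(S,t)$, always ordering $P$ with the elements of $S_W$ first. Whenever a trial deletes an element $e\in S_W$ from $S$, we also delete it permanently from $S_W$.

In that event the dependent segment $I+e$ lies inside $S_W$, with $I\in F$ and $|I|<t-k$. Lemma 2.1(c) shows that (6.1) is preserved. By (6.2) and Lemma 2.1(b), $I$ extends within $S_W$ to an independent $(t-k)$-set. This set avoids $e$, so (6.2) is preserved too.

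Put $\delta=2^{-9}(32k)^{-k}$ and $\lambda=\lceil5\delta^{-1}\ln n\rceil$. We declare the pair positive as soon as a trial is successful. We declare it negative if $|S|<t$, or after $\lambda$ consecutive idle trials.

*The probability of error.* A positive declaration is always correct. Suppose that the pair is positive. Then $ur(S)\ge t$ throughout the test. As $|S|<2t$ and $t-k+1\ge t/k$, statement (5.6) shows that each trial is idle with probability at most $1-\delta$, whatever has happened before.

The set $S$ takes at most $n$ values during the test, so the test errs with probability at most $n(1-\delta)^\lambda\le n^{-4}$. There are at most $2n$ tests involving $Y^*$ for each of the $k$ values of $t$. The total probability of error is thus at most $2kn^{-3}<1/3$.

*The number of queries.* A test makes at most $k-1$ deletions outside $S_W$. By (6.2), at most $|W|$ elements are ever deleted from $S_W$, so there are $O(n\log r)$ permanent deletions in all. Each deletion, and the conclusion of each test, accounts for at most $\lambda+1$ trials and one bisection. This is $O(\log n)$ queries. Since $k\ge2$, the total is
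$$O\Big(\big(n^{k-1}(n/r+\log r)+n\log r\big)\log n\Big)=O\big((n^k/r)\log^2n\big).\qquad∎$$

We do not know whether the logarithmic factors in Theorems 5.1 and 6.1 can be removed. The one in Theorem 5.1 is unnecessary for fixed $k$ when $r=\Omega(n)$, by Theorem 4.1, and it is absorbed by the second term when $(n/r)^k\ge n\log r$.
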